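# SCAFFOLD under Hessian Similarity: Acceleration by Communication Times

Claude

*Autonomous unpublished manuscript*

## Abstract

For $L$-smooth convex clients with averaged Hessian similarity $\delta$, Tovmasyan et al. (2026) showed that $R$ rounds of SCAFFOLD with $K$ local steps each leave an objective gap of order $(L/K+\delta)D_0^2/R$, where $D_0$ is the initial distance to a minimizer. No constant stepsize does better. We ask whether the rounds should have equal length. Keeping the stepsize constant and changing only the times at which clients communicate, we obtain the last-iterate rate $\delta D_0^2/R^{p}$ with exact gradients, where $p=\log_2(1+\sqrt2)\approx1.27$ is the silver exponent. No momentum, regularization, or large stepsize is used. We prove that no prescribed choice of communication times achieves a larger exponent for every number of clients. If instead $K$ is fixed and the stepsizes vary, we obtain $(L/K^{p}+\delta)D_0^2/R^{p}$, whose smoothness term is optimal among prescribed stepsizes.

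## 1 Introduction

Local steps save communication in federated learning, but they let clients with different data drift apart. SCAFFOLD (Karimireddy et al., 2020) limits this drift with control variates. The controls lose accuracy as the model moves, at a speed set by the Hessian similarity $\delta$, so clients must eventually communicate to refresh them.

Tovmasyan et al. (2026) determined how often this must happen when communications are equally spaced. Call the sum of the local stepsizes in a round its *length*. Rounds of length of order $1/\delta$ are safe, and much longer rounds make the method unstable. Their upper and lower bounds therefore meet at $\delta D_0^2/R$ when local computation is plentiful.

This instability comes from repeating a long round. A single long round might be useful if short rounds prepare for it and then repair its error. This suggests a question that has no counterpart for a single machine: *given the local steps that the clients will take, when should they communicate?*

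We show that equal spacing is polynomially suboptimal. To retain the guarantee of $n$ centralized gradient steps of size $\eta$, it requires order $\eta\delta n$ communications. A recursive schedule requires only order $(\eta\delta n)^{0.787}$.

The exponent is that of the silver stepsizes for gradient descent (Altschuler and Parrilo, 2025). Their analysis does not transfer directly. It relies on exact cancellations, and a SCAFFOLD round is not an exact gradient or proximal step. We quantify how the error of each round passes through the silver recursion and place extra communications where it matters most.

### 1.1 Summary of contributions

- **Acceleration by communication times.** For every constant stepsize $\eta\le1/L$, a prescribed sequence of local-step counts gives the rate $\delta D_0^2/R^p$ (Theorem 1). The total local computation keeps the same order as with equal rounds.
- **Optimality of the exponent.** For every $p'>p$ and sufficiently many clients, all prescribed schedules with stepsizes at most $1/\delta$ have worst-case gap $\Omega(\delta D_0^2/R^{p'})$, however many local steps they take (Theorem 2).
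- **Acceleration of both costs.** With $K$ local steps per round and varying stepsizes, the rate is $(L/K^p+\delta)D_0^2/R^p$ (Theorem 3).

### 1.2 Related work

**SCAFFOLD and communication under similarity.** Controls evaluated at the start of the round are used by Mitra et al. (2021) and Luo et al. (2025). To our knowledge, $\mathcal O(\delta D_0^2/\varepsilon)$ rounds is the best previous similarity-based bound for general convex objectives without momentum. It is attained by DANE+ and FedRed (Jiang et al., 2024a), S-DANE (Jiang et al., 2024b), and SCAFFOLD (Tovmasyan et al., 2026). Momentum combined with regularized subproblems gives $\mathcal O(\sqrt{\delta D_0^2/\varepsilon})$ rounds (Kovalev et al., 2022; Jiang et al., 2024b), which matches the lower bound of Arjevani and Shamir (2015). Those methods remain faster than ours, and Theorem 2 shows that communication times cannot close the gap.

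**Unequal rounds.** Wang and Joshi (2019) and Spiridonoff et al. (2021) vary the averaging period of Local SGD to manage stochastic error. ProxSkip (Mishchenko et al., 2022) accelerates under strong convexity with random communication times and different controls.

**Silver stepsizes.** Zhang and Jiang (2024) and Grimmer et al. (2024) derive the silver rate by joining shorter schedules. Our Lemma 4 is an inexact version of their joining rule. Extensions cover proximal gradient descent (Bok and Altschuler, 2024) and the relaxed proximal point method (Wang et al., 2024), both with exact steps. Vernimmen and Glineur (2025) study inexact long steps numerically.

**Lower bounds.** For gradient descent, Ma and Chen (2026) introduced instances tailored to selected long steps. Jung et al. (2026) built such instances as chains and gave a recursive selection argument. Ye and Liu (2026) reached the silver exponent by bending the trajectory within each link, and Jeong and Hong (2026) obtained the rate up to constants. We adapt the chain, selection, and bending arguments.

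## 2 Preliminaries

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$ with exact gradients and full participation. Let $x^\star$ be a minimizer, $f^\star=f(x^\star)$, $D_0=\|x^0-x^\star\|$, and $h_i=f_i-f$. Throughout,
$$\rho=1+\sqrt2,\qquad p=\log_2\rho .$$

**Assumption 1 (Local convexity and smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Averaged Hessian similarity).** For all $x,y$,
$$\frac1N\sum_{i=1}^N\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2 .$$

The left side is the variance of the gradient increments across clients. Assumption 1 therefore implies Assumption 2 with $\delta=L$, and we take $\delta\le L$.

### 2.1 SCAFFOLD with a prescribed schedule

**Algorithm 1.** Fix counts $K_r\ge0$ and stepsizes $\eta_{r,k}\ge0$ before training. For $r=1,\dots,R$:

1. Form the controls $c_i=\nabla f_i(x^{r-1})$ and $c=\frac1N\sum_ic_i$.
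2. Each client starts at $y_{i,0}=x^{r-1}$ and, for $0\le k<K_r$, sets
$$y_{i,k+1}=y_{i,k}-\eta_{r,k}\bigl(\nabla f_i(y_{i,k})-c_i+c\bigr).$$
3. The server sets $x^r=\frac1N\sum_iy_{i,K_r}$.

The output is $x^R$.

In the version of Tovmasyan et al. (2026), the controls lag by one server iterate. That version reproduces Algorithm 1 when every second round is empty, so our upper bounds apply to it with twice as many rounds.

## 3 Theoretical results

### 3.1 Constant stepsize

**Theorem 1 (Communication schedule).** Suppose Assumptions 1 and 2 hold with $\delta>0$, and let $0<\eta\le1/L$. For every $R\ge1$ there are counts $K_1,\dots,K_R$, depending only on $R$ and $\eta\delta$, such that Algorithm 1 with $\eta_{r,k}=\eta$ satisfies
$$f(x^R)-f^\star\le\frac{D_0^2}{\eta\sum_rK_r}\le C\,\frac{\delta D_0^2}{R^p}$$
for a universal constant $C$.

The first bound has the order of the guarantee for centralized gradient descent with the same number of steps. The second says that $R$ communications support order $R^p/(\eta\delta)$ such steps. Table 1 lists the resulting costs.

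**Table 1.** Costs of reaching accuracy $\varepsilon\le\delta D_0^2$, up to constants, with $E=D_0^2/\varepsilon$ and $1/p\approx0.786$. The costs of FedRed are in expectation.

| Method | Rounds | Gradients per client | Additional mechanism |
|---|---|---|---|
| SCAFFOLD, equal rounds | $\delta E$ | $LE$ | none |
| FedRed-GD | $\delta E$ | $LE$ | regularization |
| Silver gradient descent | $(LE)^{1/p}$ | $(LE)^{1/p}$ | large stepsizes |
| **Theorem 1**, $\eta=1/L$ | $(\delta E)^{1/p}$ | $LE$ | none |
| **Theorem 3** | $(\delta E)^{1/p}$ | $(LE)^{1/p}$ | large stepsizes |
| Acc-S-DANE | $(\delta E)^{1/2}$ | $(LE)^{1/2}$ | momentum, regularization |

**Strongly convex case.** If $f$ is $\mu$-strongly convex, one run with $\mathcal O((1+\delta/\mu)^{1/p})$ rounds halves the squared distance to $x^\star$. Repeating the schedule gives linear convergence.

**Proof overview.** The schedule consists of $2^k$ segments of length $\Theta(1/\delta)$, each divided into equal rounds. After segment $j<2^k$, clients postpone communication for an additional length $\Theta(\rho^\ell/\delta)$, where $2^\ell$ is the largest power of two dividing $j$.

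Each block of rounds satisfies the tight endpoint inequality of gradient descent up to a relative *defect*. When two equal blocks are joined, the defect of the later block passes on in full, while that of the earlier block shrinks by about $\rho^2$. We therefore give the later block $5/4$ times the current density of communications and the earlier block $5/7$ times that density. The defect stays bounded, and since $5/4+5/7<2$, an average segment needs only a constant number of rounds. Appendix A gives the proof. Its constants are large and have not been optimized.

#### 3.1.1 Optimality of Theorem 1

**Theorem 2 (Lower bound).** For every $p'>p$ there are $N_0$ and $c'>0$ with the following property. Let $N\ge N_0$, $0<\delta\le L$, $D_0>0$, and $R\ge1$. For any counts $K_r$ and stepsizes $\eta_{r,k}\in[0,1/\delta]$, there is an instance satisfying Assumptions 1 and 2 on which Algorithm 1 has
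$$f(x^R)-f^\star\ge c'\,\frac{\delta D_0^2}{R^{p'}} .$$
If all rounds have the same length, the bound holds with $R$ in place of $R^{p'}$.

**Scope of optimality.** Since $1/L\le1/\delta$, the theorem covers every schedule with the stepsizes allowed in Theorem 1. It identifies the exponent for the last iterate of Algorithm 1 and leaves a factor $R^{o(1)}$. It does not cover adaptive schedules, arbitrary schedules with lagged controls, or a small number of clients.

**Lower-bound construction.** We give a chain of convex functions to a small fraction of the clients. A round then acts as a gradient step with a small relative error, regardless of its number of local steps. The gradient descent construction of Ye and Liu (2026) prescribes its trajectory exactly, and this error would displace it. We use elliptic links that tolerate the error and position them with Brouwer's fixed-point theorem. The proof is in Appendix B.

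### 3.2 Constant number of local steps

We next fix $K$ and allow large stepsizes.

**Theorem 3 (Stepsize schedule).** Suppose Assumptions 1 and 2 hold. For all $K,R\ge1$ there are stepsizes $\eta_{r,k}\ge0$, depending only on $L,\delta,K,R$, such that Algorithm 1 with $K_r=K$ satisfies
$$f(x^R)-f^\star\le C\left(\frac L{K^p}+\delta\right)\frac{D_0^2}{R^p}$$
for a universal constant $C$.

Similarity now becomes the limit at $K=\Theta((L/\delta)^{1/p})$, compared with $\Theta(L/\delta)$ for constant stepsizes. The proof is in Appendix C.

The smoothness term cannot be improved. With identical clients, Algorithm 1 performs $KR$ steps of gradient descent. Jeong and Hong (2026) prove that every prescribed $n$-step schedule has worst-case gap at least $cLD_0^2/n^p$ on convex $L$-smooth functions, for a universal $c>0$. We do not prove that the similarity term is optimal once stepsizes exceed $1/\delta$.

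## 4 Conclusion

The rate $\delta D_0^2/R$ of SCAFFOLD is a consequence of equally spaced communication. Moving the communication times improves it to $\delta D_0^2/R^p$, and this exponent is the best that prescribed times can guarantee for all numbers of clients. Our results assume exact gradients. How much of the gain survives gradient noise remains open.

# Appendix

## A Proof of Theorem 1

### A.1 Local steps

The first lemma is standard; compare Teboulle and Vaisbourd (2023).

**Lemma 1 (Endpoint inequalities).** Let $\phi$ be convex and $L$-smooth. A gradient step of size $\eta\le1/L$ increases neither $\phi$ nor $\|\nabla\phi\|$. If $K$ such steps lead from $y$ to $y'$ and $t=K\eta$, then for all $u$,
$$2t[\phi(y')-\phi(u)]+t^2\|\nabla\phi(y')\|^2\le\|y-u\|^2-\|y'-u\|^2,\tag{1}$$
$$2t[\phi(y)-\phi(u)]-t^2\|\nabla\phi(y)\|^2\le\|y-u\|^2-\|y'-u\|^2.\tag{2}$$
Inequality (2) also holds for a single step of any size $t\ge0$.

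*Proof.* Write $\phi_k=\phi(y_k)$ and $g_k=\nabla\phi(y_k)$. For any stepsize, convexity gives
$$2\eta[\phi_k-\phi(u)]-\eta^2\|g_k\|^2\le\|y_k-u\|^2-\|y_{k+1}-u\|^2,\tag{3}$$
which is the last claim. Smooth convexity gives $\phi_k-\phi_{k+1}\ge\eta\langle g_{k+1},g_k\rangle+\frac1{2L}\|g_k-g_{k+1}\|^2$. With $\eta\le1/L$ and convexity at $y_k$, this yields
$$\tfrac\eta2\bigl(\|g_k\|^2+\|g_{k+1}\|^2\bigr)\le\phi_k-\phi_{k+1}\le\eta\|g_k\|^2 .$$
Both monotonicity claims follow. Moreover, $2\eta\phi_k-\eta^2\|g_k\|^2$ is at least each of
$$2\eta\phi_K+(2K-2k-1)\eta^2\|g_K\|^2,\qquad 2\eta\phi_0-(2k+1)\eta^2\|g_0\|^2 .$$
Substituting these bounds in (3) and summing proves (1) and (2). ∎

### A.2 One round

In a round starting at $x$, client $i$ runs gradient descent on $\phi_i(y)=f_i(y)-\langle\nabla h_i(x),y\rangle$. These functions are convex and $L$-smooth, and their average is $f$.

We split the round into a *short phase* of length $t>0$ and a *long phase* of length $\beta\ge0$, with no communication between them. Let $z_i$ be the position of client $i$ after the short phase, and put
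$$z=\frac1N\sum_iz_i,\qquad e^2=\frac1N\sum_i\|z_i-z\|^2,\qquad b=\|z-x\| .$$
Every short phase below is of one of two kinds:

- It is a single step. Then $e=0$, because $\nabla\phi_i(x)=\nabla f(x)$, and we set $\theta=0$.
- It has $t\delta\le1/12$, and we set $\theta=40t^2\delta^2$.

**Lemma 2 (Dispersion).** If $t\delta\le1/12$, then $e\le10t\delta b$.

*Proof.* Let $w_0=x,\dots,w_K$ be gradient descent on $f$ with the steps of the short phase, and let $m=\|w_K-x\|$. By (1) with $u=w_K$, we have $\|w_k-w_K\|\le m$, so $\|w_k-x\|\le2m$. Hence the vectors
$$\nabla\phi_i(w_k)-\nabla f(w_k)=\nabla h_i(w_k)-\nabla h_i(x)$$
have root-mean-square norm at most $2\delta m$.

Let $\Delta_k^2=\frac1N\sum_i\|y_{i,k}-w_k\|^2$. The maps $I-\eta\nabla\phi_i$ are nonexpansive, so $\Delta_{k+1}\le\Delta_k+2\eta\delta m$. Thus $\Delta_K\le2t\delta m\le2t\delta(b+\Delta_K)$. Since $e\le\Delta_K$, the claim follows. ∎

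The following quantity plays the role of the squared gradient norm:
$$\Gamma^2=\frac1N\sum_i\|\nabla\phi_i(z_i)\|^2+\frac{e^2}{t^2}+\frac{2\delta be}t .$$
Call $\beta\ge0$ *admissible* if $\beta=0$, if $\beta\ge t$, or if the short phase is a single step.

**Lemma 3 (One round).** Let $\beta$ be admissible and let $x^+$ be the resulting server iterate. For all $u$,
$$2t[f(z)-f(u)]+t^2\Gamma^2\le\|x-u\|^2-\|z-u\|^2+\theta b^2,\tag{4}$$
$$2\beta[f(z)-f(u)]-\beta^2\Gamma^2\le\|z-u\|^2-\|x^+-u\|^2.\tag{5}$$

*Proof.* We use the corrected-objective comparison of Tovmasyan et al. (2026). By convexity at $z$, the identity $\sum_i(z_i-z)=0$, and Assumption 2,
$$\frac1N\sum_i\phi_i(z_i)\ge f(z)+\frac1N\sum_i\langle\nabla h_i(z)-\nabla h_i(x),z_i-z\rangle\ge f(z)-\delta be .$$
Also $\frac1N\sum_i\|z_i-u\|^2=\|z-u\|^2+e^2$. Averaging (1) for the short phase therefore gives (4) with last term $4t\delta be$, which is at most $\theta b^2$ by Lemma 2.

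Averaging (2) for the long phase gives (5) with $\beta^2\Gamma^2$ replaced by
$$\frac{\beta^2}N\sum_i\|\nabla\phi_i(z_i)\|^2+e^2+2\beta\delta be .$$
This is at most $\beta^2\Gamma^2$ if $\beta\ge t$ or $e=0$. For $\beta=0$, we have $x^+=z$ and (5) is trivial. ∎

Neither $z$ nor $\Gamma$ depends on the long phase. Hence every admissible length $\lambda$, whether or not it is used, satisfies
$$2\lambda[f(z)-f(u)]\le\|z-u\|^2+\lambda^2\Gamma^2 .\tag{6}$$

### A.3 Joining blocks

A *block* is a sequence of rounds whose last round stops after its short phase. Let $T$ be its total length, $x$ its starting point, and $(z,\Gamma)$ the quantities of its last round. The block has *defect at most* $\tau$ if, for all $x$ and $u$,
$$2T[f(z)-f(u)]+(1-\tau)T^2\Gamma^2\le\|x-u\|^2-\|z-u\|^2+\theta b^2,\tag{7}$$
where $\theta$ and $b$ belong to its **first** round. By (4), a block of one round has defect zero.

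**Lemma 4 (Joining).** Take two blocks with lengths $T_1,T_2$ and defects at most $\tau_1,\tau_2\in[0,1)$. Let $t$ and $\theta\le1/8$ belong to the first round of the second block. Let $0\le\beta<T_2$, and suppose $\beta$, $\beta+2t$, and $\beta+T_2$ are admissible for the last round of the first block. Put
$$T=T_1+\beta+T_2,\qquad\zeta=16\theta(\beta+t)^2,\qquad M=\frac{2T_1+T_2+\beta}{T_2-\beta}.$$
If $M(\beta^2+\zeta)\le(1-\tau_1)T_1^2$, then joining the blocks by a long phase of length $\beta$ gives a block with defect at most
$$\tau_2+\frac{T_1^2}{T^2}\,\tau_1+\frac\zeta{T_2^2}.$$

*Proof.* Let $(z_1,\Gamma_1)$ and $(z_2,\Gamma_2)$ now denote the final quantities of the two blocks.

*The initial error of the second block.* Let $x'$ be its starting point, $z'$ the mean position after its first short phase, and $b=\|z'-x'\|$. Inequality (5) at $u=z_1$ gives $\|x'-z_1\|\le\beta\Gamma_1$. Apply (4) at $u=z_1$, followed by (6) with $\lambda=\beta+2t$:
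$$\begin{aligned}\|z'-z_1\|^2&\le\beta^2\Gamma_1^2+2t[f(z_1)-f(z')]+\theta b^2\\&\le(\beta^2+t\lambda)\Gamma_1^2+\tfrac12\|z'-z_1\|^2+\theta b^2 .\end{aligned}$$
Consequently,
$$b^2\le2\|z'-z_1\|^2+2\beta^2\Gamma_1^2\le8(\beta+t)^2\Gamma_1^2+4\theta b^2 .$$
Since $\theta\le1/8$, we obtain $\theta b^2\le\zeta\Gamma_1^2$.

*Comparing the two endpoints.* Put
$$Q_j=(1-\tau_j)T_j^2,\qquad\Delta=f(z_1)-f(z_2),\qquad X=Q_2\Gamma_2^2-(\beta^2+\zeta)\Gamma_1^2 .$$
Adding (5) to (7) for the second block gives
$$2\beta[f(z_1)-f(u)]+2T_2[f(z_2)-f(u)]+X\le\|z_1-u\|^2-\|z_2-u\|^2 .\tag{8}$$
The sum of (8) at $u=z_1$ and at $u=z_2$ yields
$$X\le(T_2-\beta)\Delta .\tag{9}$$
The sum of (8) at $u=z_1$ and (6) with $\lambda=\beta+T_2$ and $u=z_2$ yields $X+2\beta\Delta\le(\beta+T_2)^2\Gamma_1^2$. Eliminating $\Delta$ by (9) gives $X\le(T_2^2-\beta^2)\Gamma_1^2$, that is,
$$Q_2\Gamma_2^2\le(T_2^2+\zeta)\Gamma_1^2 .\tag{10}$$

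*Combining the bounds.* Add (8) to (7) for the first block. The right side becomes that of (7) for the joined block. The left side is $2T[f(z_2)-f(u)]$ plus
$$\begin{aligned}2(T_1+\beta)\Delta+X+Q_1\Gamma_1^2&\ge MX+Q_1\Gamma_1^2\\&=MQ_2\Gamma_2^2+\bigl[Q_1-M(\beta^2+\zeta)\bigr]\Gamma_1^2\\&\ge\frac{M(T_2^2-\beta^2)+Q_1}{T_2^2+\zeta}\,Q_2\Gamma_2^2 .\end{aligned}$$
The first inequality uses (9). The second uses (10) and the hypothesis that the bracket is nonnegative. Since $M(T_2^2-\beta^2)=T^2-T_1^2$, the last expression equals
$$\frac{(1-\tau_2)(1-\tau_1T_1^2/T^2)}{1+\zeta/T_2^2}\,T^2\Gamma_2^2\ge\Bigl(1-\tau_2-\frac{T_1^2}{T^2}\tau_1-\frac{\zeta}{T_2^2}\Bigr)T^2\Gamma_2^2 .\qquad∎$$

**Lemma 5 (Equal rounds).** A block of equal rounds with no long phases and $\theta\le1/48$ has defect at most $32\theta$.

*Proof.* Build the block from its end. Placing one round before $j$ others is an application of Lemma 4 with $\beta=0$, $T_1=t$, $T_2=jt$, $\tau_1=0$, $\zeta=16\theta t^2$, and $M\le3$. It adds $16\theta/j^2$ to the defect, and $\sum_jj^{-2}\le2$. ∎

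### A.4 The schedule

**Lengths.** Let $H$ be the smallest power of two with $H\ge128/(\eta\delta)$, and let $T_0=H\eta$. Then $H\ge128$ and $128\le T_0\delta\le256$. For $\ell\ge0$, define
$$\xi_\ell=\frac1{100(\ell+1)^2},\qquad\beta_\ell=\eta\left\lfloor\frac{(1-\xi_\ell)T_\ell}{\rho\eta}\right\rfloor,\qquad T_{\ell+1}=2T_\ell+\beta_\ell .$$
We have $\beta_\ell/T_\ell\ge0.99/\rho-1/128\ge0.4$. Since $2+1/\rho=\rho$, we also have $1-\xi_\ell-2^{-\ell}/128\le T_{\ell+1}/(\rho T_\ell)\le1$. Therefore
$$\tfrac12\rho^kT_0\le T_k\le\rho^kT_0 .\tag{11}$$
Take a complete binary tree of height $k$. Each leaf represents a segment of length $T_0$. A node of height $\ell+1$ represents the block of its left child, a long phase of length $\beta_\ell$, and the block of its right child, in that order.

**Communications.** Give the root weight $k+1$. If a node of height $\ell+1$ has weight $w$, its right child receives $5w/4$ and its left child receives $\max\{5w/7,\ell+1\}$. Every node of height $\ell$ then has weight at least $\ell+1$.

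Each leaf $j$ except the first is the first leaf of the right subtree of exactly one node. Let $W_j$ be the larger of that node's weight and the leaf's own weight. For the first leaf, let $W_j$ be its own weight.

Divide segment $j$ into $n_j$ equal rounds, where $n_j$ is the smaller of $H$ and the least power of two that is at least $2^{19}W_j$. All lengths are multiples of $\eta$, and $n_j\ge128$. The short phases of segment $j$ are either single steps or have $t\delta\le2^{-11}/W_j$. In both cases,
$$\theta\le10^{-5}/W_j^2 .\tag{12}$$

**Lemma 6 (Defect and cost).** The block of a node with weight $w$ has defect at most $1/(100w^2)$. The root block has at most $C_12^k$ rounds, for a universal $C_1$.

*Proof.* For leaves, the first claim follows from Lemma 5 and (12). Consider a node of height $\ell+1$ and put $\tau=1/(100w^2)\le\xi_\ell$. By induction, its children have defects at most
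$$\tau_1=\min\{1.96\tau,\xi_\ell\},\qquad\tau_2=0.64\tau .$$
All short phases have length at most $T_0/128$. The admissibility conditions of Lemma 4 therefore hold, and $\beta_\ell+t\le T_\ell$. By (12), $\zeta\le0.016\tau T_\ell^2$. Since $\beta_\ell\le T_\ell/\rho$, we have $M\le(3\rho+1)/(\rho-1)=\rho^2$. Hence
$$M(\beta_\ell^2+\zeta)\le\bigl[(1-\xi_\ell)^2+0.1\xi_\ell\bigr]T_\ell^2\le(1-\xi_\ell)T_\ell^2 .$$
Lemma 4 applies. As $T_{\ell+1}\ge2.4T_\ell$, the joined defect is at most $(0.64+1.96/5.76+0.016)\tau<\tau$.

Let $S_\ell$ be the total weight at height $\ell$. Then $S_k=k+1$ and $S_\ell\le\frac{55}{28}S_{\ell+1}+2^{k-\ell}(\ell+1)$. Unrolling and summing gives
$$\sum_jW_j\le\sum_{\ell=0}^kS_\ell\le3\cdot2^k\sum_{\ell\ge0}(\ell+1)\Bigl(\frac{55}{56}\Bigr)^\ell=\mathcal O(2^k).$$
Since $n_j\le2^{20}W_j$, the second claim follows. ∎

### A.5 Proof of the rate

Consider a block of length $T$ with defect below one whose first round has $\theta\le1/8$. For that round, (4) at $u=x^\star$ gives $\|z-x^\star\|^2\le D_0^2+\theta b^2$. Hence $b^2\le4D_0^2+2\theta b^2$, and so $\theta b^2\le D_0^2$. By (7), the server iterate at the end of the block has gap at most $D_0^2/T$.

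If $R\ge C_1$, use the root block with $k=\lfloor\log_2(R/C_1)\rfloor$. By (11), $T\ge64(R/(2C_1))^p/\delta$. If $R<C_1$, use one round of length $\eta\max\{1,\lfloor1/(20\eta\delta)\rfloor\}\ge1/(40\delta)$, for which $\theta\le1/10$. In both cases, leave the remaining rounds empty. This proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Instance class

Fix $0<\omega\le1/100$ and set
$$\lambda=1-\omega,\qquad c=\frac1{(1-\omega)(1-4\omega)},\qquad a=(5/\omega^3)^{1/\omega},\qquad N_0=\lceil64/\omega^4\rceil .$$
For $N\ge N_0$, choose two disjoint groups of $\lfloor N/N_0\rfloor$ clients and let $W=N/\lfloor N/N_0\rfloor\in[N_0,2N_0]$.

The objective is a chain $f=\sum_{j=1}^{k+1}\Phi_j$ on $\mathbb R^{k+1}$. Each link $\Phi_j$ is convex and $1$-smooth and depends only on the coordinates $(x_j,x_{j+1})$. The last link depends only on $x_{k+1}$. Clients in the first group have $f_i=W\sum_{j\text{ odd}}\Phi_j$, clients in the second have $f_i=W\sum_{j\text{ even}}\Phi_j$, and all others have $f_i=0$. We call the group holding a link its *owners*.

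Every $f_i$ is $W$-smooth. Until Section B.4, all stepsizes are at most $1/W$.

The controls cancel in the server average. A round of length $\alpha$ from $x$ therefore ends at
$$x^+=x-\alpha\sum_j\overline{\nabla\Phi_j},$$
where the bar denotes the stepsize-weighted average along the path of the owners of link $j$.

An owner's corrected objective separates over its links. Let $g^{[j]}$ be the restriction of $\nabla f(x)$ to the coordinates of link $j$. On these coordinates, the corrected gradient at $y$ is $g^{[j]}+W(\nabla\Phi_j(y)-\nabla\Phi_j(x))$. By Lemma 1, its norm along the path is at most $\|g^{[j]}\|$. Hence
$$\bigl\|\overline{\nabla\Phi_j}-\nabla\Phi_j(x)\bigr\|\le\frac2W\|g^{[j]}\| .\tag{13}$$

### B.2 A chain for given checkpoints

Select $k\ge0$ rounds, called *checkpoints*, with lengths $b_1,\dots,b_k>a$. They divide the other rounds into $k+1$ possibly empty *gaps*, with total lengths $s_1,\dots,s_{k+1}$.

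**Proposition 1.** There is a chain with $f^\star=f(0)=0$ such that, starting from $x^0=e_1$,
$$f(x^R)\ge\frac1{8(1+s_{k+1})}\prod_{j=1}^k\left(\frac{b_j}{c(a+s_j)}\right)^2 .$$

*Proof.* **The links.** Set $A_1=1$, $Y_0=0$, and, for $j\le k$,
$$\gamma_j=\frac{(1-\omega)A_j}{a+s_j},\qquad A_{j+1}=(1-4\omega)b_j\gamma_j .$$
Link $j\le k$ has offsets $X_j\ge Y_{j-1}+\omega A_j$ and $Y_j\in[0,\omega^2A_j]$, chosen below. In the coordinates $u=x_j-X_j$ and $q=Y_j-x_{j+1}$, define
$$\Phi_j=\max\Bigl\{\pi_1u+\lambda\pi_2q-\tfrac12\|\pi\|^2:\ 0\le\pi_2\le\pi_1/\omega,\ \|\pi\|\le\gamma_j\Bigr\}.$$
This function is nonnegative, convex, and $1$-smooth. The maximizer $\pi$ is the projection of $(u,\lambda q)$ onto the cone $0\le\pi_2\le\pi_1/\omega$, shortened to norm $\gamma_j$ if necessary. Thus $v=(\partial_u\Phi_j,\partial_q\Phi_j)=(\pi_1,\lambda\pi_2)$ has the following properties.

- **(a)** $0\le v_2\le v_1/\omega$ and $\|v\|\le\gamma_j$.
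- **(b)** If $q\le0$, then $v_2=0$.
- **(c)** If $x_j\le Y_{j-1}$ and $x_{j+1}\ge0$, then $u\le0$ and $\omega u+q\le0$, so $\Phi_j=0$ and $v=0$.
- **(d)** If $u,q>0$, then $v_2\le\lambda^2(q/u)v_1$.
- **(e)** At $(u,q)=(\gamma_j,2\gamma_j/\omega)$, we have $v_2=\lambda\gamma_j/\sqrt{1+\omega^2}\ge(1-2\omega)\gamma_j$.

The last link is
$$\Phi_{k+1}=\max_{0\le\pi\le\gamma_{k+1}}\bigl\{\pi(x_{k+1}-Y_k)-\tfrac12\pi^2\bigr\},\qquad\gamma_{k+1}=\frac{A_{k+1}}{2(1+s_{k+1})}.$$
It vanishes for $x_{k+1}\le Y_k$. Together with (c), this gives $f(0)=0$.

We choose the offsets in order. The induction hypothesis is that, for all permitted offsets of links $j,j+1,\dots$, gap $j$ starts at a point with
$$x_j\ge Y_{j-1}+A_j,\qquad0\le x_{j+1}\le4A_j/W,\qquad x_{j+2}=x_{j+3}=\dots=0 .\tag{14}$$
It also states that the starting pair $(x_j,x_{j+1})$ is a bounded continuous function of $(X_j,Y_j)$ and does not depend on later offsets. This holds for $j=1$. Fix $j\le k$ and abbreviate $A=A_j$, $\gamma=\gamma_j$.

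**Positioning the link.** Consider the *isolated run*, in which the rounds of gap $j$ act on this starting pair and all other links are deleted. A round of length $\alpha$ replaces $(u,q)$ by $(u,q)-\alpha\bar v$. The average $\bar v$ also satisfies (a), so $u$ and $q$ never increase. By (13) and $\|v\|\le2v_1/\omega$,
$$\|\bar v-v\|\le\epsilon v_1,\qquad\epsilon=\omega^3/16 .\tag{15}$$
Let $(\hat x_j,\hat x_{j+1})$ be the endpoint of the isolated run, and consider the map
$$(X_j,Y_j)\mapsto\bigl(\hat x_j-\gamma,\ \min\{\hat x_{j+1}+2\gamma/\omega,\ \omega^2A\}\bigr).$$
It is bounded and continuous. Its values are permitted offsets, because $\hat x_{j+1}\ge0$ and
$$\hat x_j-\gamma\ge Y_{j-1}+A-\gamma(1+s_j)\ge Y_{j-1}+\omega A .$$
By Brouwer's theorem it has a fixed point, which we take as $(X_j,Y_j)$. The isolated run then ends with $u=\gamma$ and $q\le2\gamma/\omega$. Throughout the run, $\gamma\le u\le\gamma(1+s_j)\le A$.

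We claim that $Y_j<\omega^2A$. Otherwise, (14) shows that initially $q\ge\omega^2A/2$, so $q/u\ge\omega^2/2$. In any round with $q/u\ge\omega^2/2$, property (d) and (15) give
$$\bar v_2\le\Bigl(\lambda^2+\frac\omega8\Bigr)\frac qu\,v_1\le\lambda(1-\epsilon)\frac qu\,v_1\le\lambda\frac qu\,\bar v_1 .$$
The next values therefore satisfy $q^+\ge q[1-\lambda(1-u^+/u)]\ge q(u^+/u)^\lambda$. In particular $q/u$ does not decrease, so this applies to every round. At the end,
$$q\ge\frac{\omega^2A}2\Bigl(\frac\gamma A\Bigr)^\lambda\ge\frac{\omega^2\gamma}2a^\omega>\frac{2\gamma}\omega,$$
a contradiction. The minimum in the fixed-point equation is thus attained by its first entry, and the isolated run ends at $(u,q)=(\gamma,2\gamma/\omega)$. By monotonicity, $u,q>0$ throughout.

**The other links do not interfere.** We show, by induction over the rounds of the gap, that the full run agrees with the isolated run on $(x_j,x_{j+1})$ and keeps later coordinates zero.

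At the start of a round, $x_j>Y_{j-1}$ and $x_{j+1}<Y_j$. By (b) and (c), only link $j$ contributes to coordinates $j,j+1,\dots$ of $\nabla f$. Its owners therefore follow their isolated path on $(x_j,x_{j+1})$.

The other group moves these two coordinates with velocity $(-v_1,v_2)$ as long as $x_j\ge Y_{j-1}$ and $x_{j+1}\le Y_j$. From $\alpha\bar v_1<u$, (15), and (d),
$$\alpha v_1\le\frac u{1-\epsilon}\le u+\omega A,\qquad\alpha v_2\le\frac{\lambda^2q}{1-\epsilon}\le q .$$
Both conditions thus persist through the round, and links $j\pm1$ contribute nothing to coordinates $j,j+1,\dots$. Later links contribute nothing by (13).

**The checkpoint.** At its start, $\|g^{[j]}\|\le\gamma$, $\|g^{[j+1]}\|\le\gamma$, and all later restrictions vanish. By (e) and (13), link $j$ raises $x_{j+1}$ by at least $(1-2\omega-2/W)b_j\gamma$. Link $j+1$ lowers $x_{j+1}$ and raises $x_{j+2}$, each by an amount in $[0,2b_j\gamma/W]$. Later links contribute nothing.

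Since $b_j>a\ge2/\omega^2$ and $4/W\le\omega$, the round ends with
$$x_{j+1}-Y_j\ge(1-3\omega)b_j\gamma-2\gamma/\omega\ge A_{j+1},\qquad0\le x_{j+2}\le4A_{j+1}/W .$$
This is (14) for $j+1$. The offsets of link $j+1$ first affect the run in this round. The resulting pair is bounded and continuous in them and does not depend on later offsets, which completes the induction.

**The last gap.** The server and the owners of link $k$ decrease $x_{k+1}$ by at most $\gamma_{k+1}$ per unit length. Hence $x_{k+1}-Y_k\ge A_{k+1}/2\ge\gamma_{k+1}$ along their paths, and
$$f(x^R)\ge\frac{\gamma_{k+1}A_{k+1}}4=\frac{A_{k+1}^2}{8(1+s_{k+1})}.$$
Finally, $A_{j+1}/A_j=b_j/(c(a+s_j))$. ∎

### B.3 Choosing the checkpoints

**Lemma 7 (A scalar inequality).** For each $p'>p$ there is $c_0>1$ such that, for $1\le c\le c_0$ and $x,y>0$, the positive root $w_c$ of $w(w-x-y)=cxy$ satisfies $w_c\le(x^{1/p'}+y^{1/p'})^{p'}$.

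*Proof.* We first show $w_1\le(x^{1/p}+y^{1/p})^p$. By scaling and symmetry, assume $w_1=1$ and $x\le y$. Then $(1+x)(1+y)=2$. Put $\sigma=\log(1+x)\in(0,\frac12\log2]$. The derivative of $x^{1/p}+y^{1/p}$ in $\sigma$ has the sign of $\chi(\sigma)-\chi(\log2-\sigma)$, where
$$\chi(\sigma)=\sigma-(1-1/p)\log(e^\sigma-1).$$
This difference is convex, because $\chi''$ is decreasing, and it vanishes at the right endpoint. Thus $x^{1/p}+y^{1/p}$ is first nondecreasing and then nonincreasing. Its endpoint values are $1$ and $2\rho^{-1/p}=1$, so it is at least $1$, as required.

For $c\ge1$, we have $w_c-x-y=cxy/w_c\le c(w_1-x-y)$. It therefore suffices to take
$$c_0=\inf_{0<x\le1}\frac{(x^{1/p'}+1)^{p'}-x-1}{(x^{1/p}+1)^p-x-1}.$$
The ratio is continuous, exceeds one, and tends to infinity as $x\to0$. Hence $c_0>1$. ∎

The next proof follows the argument of Jung et al. (2026, Lemma 3.2), who treat $c=2$.

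**Lemma 8 (Selection).** Let $1\le c\le c_0$, and consider a sequence $m_0,\beta_1,m_1,\dots,\beta_R,m_R$ with $m_r>0$ and $\beta_r\ge0$. For $S\subseteq\{1,\dots,R\}$, delete the entries $\beta_r$ with $r\in S$. Let $\Psi(S)$ be the product of the sums of the remaining $|S|+1$ pieces, multiplied by $\prod_{r\in S}c/\beta_r$, with $c/0=\infty$. Then
$$\min_S\Psi(S)\le\Bigl(\sum_rm_r^{1/p'}\Bigr)^{p'}.$$

*Proof.* We use induction on $R$, the case $R=0$ being trivial. The function $V(\beta)=\min_S\Psi(S)$ is continuous and positive on $[0,\infty)^R$. It tends to zero at infinity: along a subsequence on which each coordinate converges or tends to infinity, delete the latter coordinates. We may therefore assume that $\beta$ maximizes $V$.

Adding $r$ to $S$ multiplies $\Psi$ by $cxy/(\beta_r(x+\beta_r+y))$, where $x$ and $y$ are the sums on the two sides of $\beta_r$ within its piece. This factor strictly increases in $x$ and $y$. For sets of finite cost, it follows that
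$$\Psi(S\cup S')\Psi(S\cap S')\le\Psi(S)\Psi(S'),$$
with strict inequality if $S$ and $S'$ are nonempty and disjoint. Hence the intersection of two nonempty minimizing sets is a nonempty minimizing set.

Maximality of $\beta$ now has three consequences.

1. A nonempty minimizing set exists. Otherwise, increasing $\beta_1$ slightly would increase $V$. Let $S_0$ be the intersection of all such sets.
2. The empty set is minimizing. Otherwise, decreasing one $\beta_r$ with $r\in S_0$ would increase $V$.
3. The set $S_0$ is a singleton $\{r\}$. Otherwise, perturbing two of its entries so that their sum increases and their product decreases would increase $V$.

Thus $V=x+\beta_r+y=cxy/\beta_r$, where $x$ and $y$ are the total sums on the two sides of $\beta_r$. In particular, $V=w_c$. Further deletions cannot reduce $\Psi(\{r\})$, so $x$ and $y$ are the minimum costs of the two subsequences. The induction hypothesis and Lemma 7 finish the proof. ∎

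### B.4 Assembling the lower bound

Choose $\omega$ so that $c\le c_0$, and let $\alpha_r$ be the round lengths. Apply Lemma 8 with
$$\beta_r=\max\{\alpha_r-a,0\},\qquad m_0=\dots=m_{R-1}=a,\qquad m_R=\Lambda:=aR^{p'} .$$
It gives a set $S$ with $\Psi(S)\le2^{p'}\Lambda$. The rounds in $S$ have length greater than $a$, and we take them as checkpoints. Piece $j\le k$ has sum at least $a+s_j$, and the last piece has sum at least $\Lambda+s_{k+1}$. Proposition 1 gives
$$f(x^R)-f^\star\ge\frac{(\Lambda+s_{k+1})^2}{8(1+s_{k+1})\Psi(S)^2}\ge\frac1{8\cdot4^{p'}aR^{p'}} .$$

If all rounds have the same length $\alpha$, take every round as a checkpoint when $\alpha\ge ca$, and none otherwise. Proposition 1 then gives a gap of at least $1/(8(1+caR))$.

Finally, replace $f_i(x)$ by $(\delta/W)D_0^2f_i(x/D_0)$ and start at $D_0e_1$. These functions are convex and $\delta$-smooth, so Assumptions 1 and 2 hold. A stepsize $\eta\le1/\delta$ on them corresponds to the stepsize $\eta\delta/W\le1/W$ on the chain. The gap is multiplied by $\delta D_0^2/W\ge\delta D_0^2/(2N_0)$. This proves Theorem 2. ∎

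## C Proof of Theorem 3

We keep the lengths of Appendix A with $\eta=1/L$ and perform each phase in fewer steps. Assume for now that $\delta>0$.

Lemmas 3–6 use only three properties of the phases: inequality (1) for short phases, inequality (2) for long phases, and the bound $e\le10t\delta b$. A long phase can therefore be a single step. Short phases that are single steps stay unchanged. It remains to treat short phases with $s:=t\delta\le1/12$.

### C.1 Silver pieces

With one client and single-step short phases, $\Gamma$ is the gradient norm, $\theta=0$, and all lengths are admissible. In that case, (7) with zero defect is exactly (1). Lemma 4 with $\beta=0$ shows that concatenation preserves (1). With $T_1=T_2$ and $\beta=T_1/\rho$, it shows that joining two copies of a schedule by one step of size $\beta$ also preserves (1).

Starting from one step of size at most $1/L$, we can thus multiply the length by $\rho^j$ using $2^{j+1}-1$ steps. This recovers the known silver guarantee in the form we need. For every $h>0$, there is a *silver piece* of length $h$ that satisfies (1) for all convex $L$-smooth functions and has at most $4\max\{1,hL\}^{1/p}$ steps.

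### C.2 A faster short phase

First take $\min\{tL,\lceil s^{-2}\rceil\}$ steps of size $1/L$. Then, while the elapsed length $t'$ is less than $t$, run a silver piece of length $\min\{s^2t',t-t'\}$. The whole phase satisfies (1) by concatenation.

Silver pieces need not be nonexpansive, so Lemma 2 needs a new proof. We compare them with proximal steps, in the manner of error estimates for gradient flows (Nochetto et al., 2000).

**Lemma 9 (Dispersion and cost).** This phase satisfies $e\le10t\delta b$ and has $\mathcal O((L/\delta)^{1/p})$ steps.

*Proof.* Index the initial steps and the pieces together by $k$. Let $a_k$ be their lengths and $t_k$ the elapsed lengths before them. Define a reference path from $w_0=x$ that takes a gradient step on $f$ for each initial step, and the proximal step $w_{k+1}=w_k-a_k\nabla f(w_{k+1})$ for each piece.

Both kinds of step satisfy
$$2a_k[f(w_{k+1})-f(u)]\le\|w_k-u\|^2-\|w_{k+1}-u\|^2 .$$
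Let $m$ be the distance from $x$ to the final reference point. As in Lemma 2, $\|w_k-x\|\le2m$ for all $k$. Define $\Delta_k$ as there and let $\Delta=\max_k\Delta_k$.

Suppose a piece takes client $i$ from $y$ to $y^+=y-a_kv$, while the reference moves from $w$ to $w^+$. Inequality (1) at $u=w^+$ and convexity of $\phi_i$ give
$$2a_k\langle v-\nabla\phi_i(w^+),y^+-w^+\rangle\ge-\|y-y^+\|^2 .$$
Expanding the squared norm of $y-w=(y^+-w^+)+a_k(v-\nabla f(w^+))$ then yields
$$\|y^+-w^+\|^2\le\|y-w\|^2+\|y-y^+\|^2+2a_k\|\nabla h_i(w^+)-\nabla h_i(x)\|\,\|y^+-w^+\| .$$
Averaging over clients,
$$\Delta_{k+1}^2\le\Delta_k^2+4a_k\delta m\Delta+\frac1N\sum_i\|y_{i,k}-y_{i,k+1}\|^2 .\tag{16}$$
For an initial step, $\Delta_{k+1}\le\Delta_k+2a_k\delta m$ gives (16) without its last term.

We next bound the sum of the last terms. For each client,
$$\begin{aligned}\sum_{\text{pieces}}\|y_{i,k}-y_{i,k+1}\|^2&\le2s^2\sum_kt_k[\phi_i(y_{i,k})-\phi_i(y_{i,k+1})]\\&=2s^2\sum_ka_k[\phi_i(y_{i,k+1})-\phi_i(z_i)]\\&\le s^2\|x-z_i\|^2 .\end{aligned}$$
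The first line uses (1) at $u=y_{i,k}$ and the bound $a_k\le s^2t_k$ for pieces. The second is summation by parts. The third uses (1) at $u=z_i$.

Summing (16) now gives $\Delta^2\le4sm\Delta+s^2(m+\Delta)^2$, and hence $\Delta\le5sm+s\Delta$. With $m\le b+\Delta$ and $s\le1/12$, we obtain $e\le\Delta\le10sb$.

For the cost, put $\kappa=L/\delta\ge1$. The number of initial steps is at most
$$\min\{s\kappa,s^{-2}\}+1\le\kappa^{2/3}+1 .$$
A piece starting at $t_k$ has $s^2t_kL\ge1$, so it uses at most $4(s^2t_kL)^{1/p}$ steps. These starting lengths grow geometrically with ratio $1+s^2$ and stay below $t$. The pieces therefore use $\mathcal O(s^{-2}(s^3\kappa)^{1/p})$ steps in total. Since $1/p>2/3$, both counts are $\mathcal O(\kappa^{1/p})$. ∎

### C.3 Proof of the rate

We have shown that the rate $\mathcal O(\delta D_0^2/R^p)$ is attained with at most $C_2(L/\delta)^{1/p}$ local steps per round, for a universal $C_2$.

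If $K\ge C_2$, apply this result with the valid similarity bound
$$\tilde\delta=\max\{\delta,L(C_2/K)^p\}\in(0,L],$$
and pad each round to $K$ steps with zero stepsizes. This also covers $\delta=0$.

If $K<C_2$, use one nonzero step per round. Algorithm 1 is then gradient descent on $f$. A silver piece with at most $R$ steps can have length $\Omega(R^p/L)$, and (1) gives a gap of $\mathcal O(LD_0^2/R^p)$. Since $K$ is bounded in this case, Theorem 3 follows. ∎
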